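# P-values for sub-Gaussian random fields, with an application to brain mapping under symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random field P-values for brain images are derived for Gaussian errors, with the geometry estimated from the normalized residuals. We show that the same geometry controls the maximum when the errors are only independent and symmetric. Our main result is a comparison inequality on an arbitrary index set. Suppose every linear combination of two values of a random field has tails at most $c$ times those of a unit variance Gaussian field with correlation $h$. Then the P-value of its maximum is at most $Cc$ times that of a unit variance Gaussian field with correlation $h^k$, at the same threshold, where $C$ and $k$ are universal. Unlike Talagrand's comparison theorem, this does not inflate the variance. For smooth data we also find the exact constant. At high thresholds the sign-flip P-value is bounded by the volume term of Taylor and Worsley (2007) times a weight between zero and one, with a remainder that vanishes uniformly in the sample size. This gives asymptotic control of the false positive rate over large search regions, under an observable condition on the roughness of the residuals.

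## 1 Introduction

Taylor and Worsley (2007) compared the cortical thickness of 163 men and 158 women at every point $s$ of the cortical surface $S$. To set a threshold they mapped $S$ into the unit sphere by the vector $u(s)$ of normalized residuals, and substituted the intrinsic volumes of $u(S)$ into the expected Euler characteristic (EC) of the excursion set. Their justification requires independent, identically distributed Gaussian error fields. Imaging data can be far from Gaussian: Davenport et al. (2023) found tails heavy enough to bias the expected EC noticeably at the usual sample sizes. We ask what $u(S)$ says about the false positive rate without the Gaussian assumption.

The simplest setting is the one-sample model

$$Y_i(s)=\beta(s)+E_i(s),\qquad i=1,\dots,n, \tag{1}$$

where the fields $E_i$ are independent and each has the same law as its negative. They need not have a common distribution or any moments. Under $\beta=0$ the normalized residuals are $u(s)=Y(s)/\|Y(s)\|$, and $T^*(s)=\sum_i u_i(s)$ is an increasing function of the T-statistic. Given the data up to signs, $T^*$ has the null distribution of

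$$X(s)=\varepsilon'u(s), \tag{2}$$

where $\varepsilon$ is a vector of independent fair signs. So $u(S)$ still determines the P-value, but the field on it is no longer Gaussian.

The usual response is a central limit or moderate deviation theorem (Chan and Lai 2006; Nardi et al. 2008; Telschow and Schwartzman 2022; Chernozhukov et al. 2022). This needs $n$ to be large relative to the threshold. Our bounds impose no relation between the two. For example, let $S$ be an interval made of $N$ unit intervals, and let $\gamma_j\ge1$ bound the first two derivatives of $u$ on the $j$th. Then for $t\ge2$,

$$\mathbb P\Big(\max_{s\in S}X(s)\ge t\Big)\le\Big(\int_S\|\dot u(s)\|\,ds+\delta_1(t)\sum_{j=1}^N\gamma_j^2\Big)\frac{e^{-t^2/2}}{2\pi}, \tag{3}$$

where $\delta_1(t)\to0$ does not depend on $n$, $N$ or $u$. The integral is the length of the curve $u(S)$, which is the Taylor–Worsley estimator on a fine mesh.

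Section 2 reduces the testing problem to the field (2). Section 3 gives the comparison inequality, which needs no smoothness. Section 4 extends (3) to any dimension and shows that its constant is sharp. Section 5 draws the consequences for thresholding. Proofs are in the Appendix.

## 2 P-value of the maximum under sign flips

### 2.1 Two designs

Write

$$p(t)=\mathbb P\Big(\max_{s\in S}\varepsilon'u(s)\ge t\ \Big|\ u\Big)$$

for the sign-flip P-value. We assume that $S$ is compact, the data are continuous, and the residual vector never vanishes. Let $S_0\subset S$ be a fixed closed set on which the null hypothesis holds.

In the *one-sample design* (1), this means that $\beta=0$ on $S_0$. In the *two-sample design*, the group labels $x_i=\pm1$ are independent fair signs, and the null hypothesis is that they are independent of the data on $S_0$. Here $u(s)$ is the centered and normalized data vector, and $T^*(s)=x'u(s)$. In this design the data may be skewed, and even dependent across subjects.

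In both designs, for any data-dependent threshold $\hat t$ and any constant $\alpha$,

$$\mathbb P\Big(\max_{S_0}T^*\ge\hat t,\ \ p(\hat t)\le\alpha\Big)\le\alpha. \tag{4}$$

This is the standard randomization argument (Nichols and Holmes 2002). Let $p_0\le p$ be the sign-flip P-value over $S_0$. It is the conditional tail function of $\max_{S_0}T^*$ given the data on $S_0$, up to signs in the first design. The event in (4) implies $p_0(\max_{S_0}T^*)\le\alpha$, which has probability at most $\alpha$. So it is enough to bound $p(t)$ for non-random $u$.

### 2.2 A single point

Let $\phi$ and $\Psi$ be the density and upper tail of the standard normal distribution. Following work of Efron (1969) and a conjecture of Eaton (1974), Pinelis (1994) proved that

$$\mathbb P(\varepsilon'a\ge t)\le c_0\Psi(t) \tag{5}$$

for all $n$, all unit vectors $a$ and all $t$. One may take $c_0=3.18$ (Bentkus and Dzindzalieva 2015). As $t\to\infty$, $c_0$ can be replaced by $1+o(1)$, uniformly in $n$ and $a$ (Pinelis 2012). Theorems 1 and 2 below are the analogues of these two facts for the maximum of a random field.

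## 3 The general case: comparison with a rougher Gaussian field

### 3.1 Intuitive idea: keep the variance and change the smoothness

Talagrand's (1987) comparison theorem bounds the expected maximum of a sub-Gaussian field by that of a constant multiple of a Gaussian field. It has recently been strengthened to a comparison in convex order (Liu 2025; van Handel 2025; Song and Talagrand 2026). For testing, the constant multiple is expensive. Multiplying a field by $C$ turns a small P-value $P$ into roughly $P^{1/C^2}$.

Making a field rougher costs much less. If a smooth correlation function $h$ is replaced by $h^k$, the variance is unchanged and the variance of the derivative is multiplied by $k$. The $d$th Lipschitz–Killing curvature is then multiplied by $k^{d/2}$, so a small P-value changes only by a constant factor. The next theorem says that the loss can always be paid in this form.

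### 3.2 Formal statement

Let $Z$ be a zero mean, unit variance Gaussian field on $S$ with correlation function $h$, and let $c\ge1$. Say that a field $X$ is *$c$-dominated* by $Z$ if

$$\mathbb P\big(\theta_1X(s_1)+\theta_2X(s_2)>x\big)\le c\,\mathbb P\big(\theta_1Z(s_1)+\theta_2Z(s_2)>x\big) \tag{6}$$

for all $s_1,s_2\in S$, all real $\theta_1,\theta_2$ and all $x\ge0$. This condition involves only two points at a time. The following is proved in Appendix A.3.

**Theorem 1** *There are a universal constant $C$ and a universal odd integer $k$ with the following property. Let $S$ be finite or countable, let $X$ be $c$-dominated by $Z$, and let $G$ be the zero mean, unit variance Gaussian field with correlation function $h^k$. Then for every $t$,*

$$\mathbb P\Big(\sup_{s\in S}X(s)\ge t\Big)\le Cc\ \mathbb P\Big(\sup_{s\in S}G(s)\ge t\Big). \tag{7}$$

Continuous fields are covered by passing to a dense subset. The constants do not depend on the dimension of $S$, and no stationarity or smoothness is assumed. So any upper bound for Gaussian maxima, whether on a lattice, a manifold or a family of scanning windows, gives an upper bound for $X$.

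By (5), the field (2) is $c_0$-dominated, with $h(s_1,s_2)=u(s_1)'u(s_2)$. Theorem 1 therefore bounds $p(t)$ for every data set.

The theorem is false with $k=1$. If $u(S)=\{\pm n^{-1/2}\}^n$ then $\max X=\sqrt n$ always, while $\max Z/\sqrt n\to\sqrt{2/\pi}$ in probability. The values of $C$ and $k$ that come from our proof are too large for numerical use. For smooth fields at high thresholds both can be removed, as we now show.

## 4 The smooth case: the volume term

### 4.1 S a union of cells

Suppose $S$ is a union of $N$ cells that overlap only along their boundaries. Each cell is parametrized by $[0,1]^D$, and $u$ is twice continuously differentiable on it. The *roughness* of cell $j$ is

$$\gamma_j=\max\{1,\ \sup\|\dot u\|,\ \sup\|\ddot u\|\},$$

where the suprema are over the cell and the norms are operator norms. Let $dv=\det(\dot u'\dot u)^{1/2}ds$. Then

$$\widehat{\mathcal L}_D=\int_S dv$$

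is the volume term of Taylor and Worsley (2007) in the limit of a fine mesh, computed here from the residuals of the null model. The Gaussian EC density is

$$\rho_D(t)=(2\pi)^{-D/2}(-d/dt)^D\Psi(t)\sim(2\pi)^{-D/2}t^D\Psi(t).$$

It is positive and decreasing for $t\ge2\sqrt D$.

### 4.2 The P-value formula

For $x\in\mathbb R^n$ define the weight

$$\omega(x)=\prod_{i=1}^n e^{-x_i^2/2}\cosh x_i\ \in(0,1].$$

The next result is proved in Appendices A.4 and A.5.

**Theorem 2** *(a) For each $D$ there is a non-increasing function $\delta_D$, tending to zero, such that for all $n$, $N$ and $u$ as above, and all $t\ge2\sqrt D$,*

$$p(t)\le\rho_D(t)\Big(\int_S\omega(tu)\,dv+\delta_D(t)\sum_{j=1}^N\gamma_j^{D+1}\Big). \tag{8}$$

*In particular, the integral may be replaced by $\widehat{\mathcal L}_D$.*

*(b) Fix $\gamma$. Suppose $S$ is a single cell with roughness at most $\gamma$, and $\|u(s_1)-u(s_2)\|\ge\|s_1-s_2\|/\gamma$ for all $s_1,s_2$. Then, uniformly in $n$ and in such $u$,*

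$$p(t)/\rho_D(t)-\int_S\omega(tu)\,dv\to0\qquad\text{as }t\to\infty.$$

No Lindeberg condition is imposed, so a few subjects may dominate the statistic or its derivative. In part (a), $u(S)$ may be degenerate or intersect itself. Our proof gives no rate for $\delta_D$, and so says nothing about the lower-order terms of the expected EC.

### 4.3 The weight and the kurtosis

For small coordinates, $\log\omega(tu)=-t^4\sum_iu_i^4/12+\cdots$. The weight tends to one if each subject is replicated many times, which leaves $dv$ and the roughness unchanged. By part (b), the coefficient of $\widehat{\mathcal L}_D\rho_D(t)$ therefore cannot be reduced.

The quantity $n\sum_iu_i^4$ is the sample kurtosis. To this order heavier tails give a smaller weight, which agrees with the conservative behaviour reported by Davenport et al. (2023).

Note that we apply the Gaussian density to $T^*$, whereas Taylor and Worsley apply Student densities to $T$. The Student version cannot hold uniformly over symmetric errors. If the errors are constant random signs then $T=\infty$ with probability $2^{-n}$, and the Student formula gives this event probability zero.

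## 5 Applications

### 5.1 The false positive rate

Combining (4) with Theorems 1 and 2 gives the following at once.

**Theorem 3** *Consider either design of Section 2.1, any null set $S_0$, and a data-dependent threshold $\hat t$.*

*(a) Given the data, let $G$ be a zero mean Gaussian field with covariance $(u(s_1)'u(s_2))^k$. If $\hat t$ is chosen so that $Cc_0\,\mathbb P(\sup_S G\ge\hat t\mid\text{data})\le\alpha$, then $\mathbb P(\max_{S_0}T^*\ge\hat t)\le\alpha$.*

*(b) In the setting of Section 4.1, fix constants $B$ and $t_0\ge2\sqrt D$. Let $\Omega$ be the event that*

$$\hat t\ge t_0,\qquad\widehat{\mathcal L}_D\,\rho_D(\hat t)\le\alpha,\qquad\sum_j\gamma_j^{D+1}\le B\widehat{\mathcal L}_D. \tag{9}$$

*Then $\mathbb P(\max_{S_0}T^*\ge\hat t,\ \Omega)\le\alpha\,(1+B\delta_D(t_0))$.*

All three conditions in (9) can be checked from the data. The second holds for the threshold from the full Gaussian expected EC whenever the lower-order terms have a non-negative sum.

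### 5.2 Large search regions

Let $\hat t$ be the largest root of $\widehat{\mathcal L}_D\rho_D(t)=\alpha$. Suppose that along a sequence of problems $\widehat{\mathcal L}_D\to\infty$ in probability, and $\sum_j\gamma_j^{D+1}/\widehat{\mathcal L}_D$ is bounded in probability. Theorem 3(b) then shows that the upper limit of the false positive rate is at most $\alpha$, however $n$ varies.

Here is one case in which these conditions hold. In (1), suppose the $Y_i$ and their first two derivatives are uniformly bounded. Suppose also that the second moment matrix of $(Y_i(s),\dot Y_i(s))$ is uniformly positive definite. The sample version of this matrix is Lipschitz in $s$. By Hoeffding's inequality on a net of $O(N)$ points, it is uniformly positive definite outside an event of probability $KNe^{-n/K}$, for some constant $K$. The $\gamma_j$ are then bounded, and $\widehat{\mathcal L}_D/N$ is bounded below.

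The test is therefore asymptotically valid if $N\to\infty$ with $\log N\le n/(2K)$. This allows $\hat t$ to be of order $\sqrt n$, where the normal approximation can be wrong by a factor exponential in $n$.

### 5.3 Cortical thickness

Taylor and Worsley (2007) report $\widehat{\mathcal L}_2=2334.2$. Using their value in place of the null-model one, the root of $\widehat{\mathcal L}_2\rho_2(t)=0.05$ is $\hat t=4.35$. On the scale of the two-sample T-statistic this is about $4.47$, against their $4.43$. So the form of the test that Theorem 3(b) justifies asymptotically is very close to the one they used. This is only an illustration, since we have no numerical bound on $\delta_2(4.35)$.

## A Appendix

In A.1–A.3, $C$ denotes an absolute constant that may change from line to line.

### A.1 Preliminaries

The function $\Psi(x)e^{x^2/2}$ is decreasing, and $\phi(x)/\Psi(x)\le1+x_+$. Hence for $x,y\ge0$ and $t\ge1$,

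$$\Psi\big(\sqrt{x^2+y^2}\big)\le\Psi(x)e^{-y^2/2},\qquad\Psi(x+y)\le\Psi(x)e^{-xy-y^2/2}, \tag{10}$$

$$\phi(t)\le2t\Psi(t),\qquad\Psi(t-y)\le\Psi(t)e^{2ty},\qquad\Psi(t+y)\ge\Psi(t)e^{-3ty}\ \text{ if }y\le t. \tag{11}$$

When $S$ is finite we identify it with a set $A$ of unit vectors such that $h(a,b)=a'b$, and write $X_a$ and $Z_a$. By (6), points that share a vector have the same value of $X$ almost surely. For $B\subset A$ put $w(B)=\mathbb E\max_{B}Z$.

We use the following facts about zero mean Gaussian vectors (Ledoux and Talagrand 1991; Talagrand 2021).

* Increasing the variances of all increments increases the expected maximum (Sudakov–Fernique). If the variances of the coordinates are unchanged, it also increases every tail probability of the maximum (Slepian).
* If $B$ contains $J$ points at mutual distances at least $r$, then $r\sqrt{\log J}\le Cw(B)$ (Sudakov).
* Let $M$ be the maximum of coordinates with variances at most $\sigma^2$. Then $\operatorname{Var}M\le\sigma^2$. If $\mathbb P(M>m)\le\Psi(z)$, then $\mathbb P(M>m+\sigma x)\le\Psi(z+x)$ for $x\ge0$ (Borell). The median of $M$ is at most its mean (Kwapień 1994).
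* For $a\in B$ there are sets $\{a\}=B_0\subset B_1\subset\dots\subset B$ with $\#B_m\le2^{2^m}$ such that, for all $b\in B$,
$$\sum_{m\ge0}2^{m/2}\operatorname{dist}(b,B_m)\le Cw(B). \tag{12}$$
This is the majorizing measure theorem (Talagrand 1987).

Condition (6) gives a two-point inequality: for $x,y>0$,

$$\mathbb P\big(X_b\ge x,\ (a'b)X_b-X_a\ge y\big)\le c\,\Psi(x)\exp\Big(-\frac{y^2}{2\sigma^2}\Big),\qquad\sigma^2=1-(a'b)^2. \tag{13}$$

Indeed, the event implies $xX_b+y((a'b)X_b-X_a)/\sigma^2\ge x^2+y^2/\sigma^2$. The same combination of $Z$ has variance $x^2+y^2/\sigma^2$, so (6) and (10) apply. If $\sigma=0$ the probability is zero. Note that $\sigma\le\min(1,\|a-b\|)$.

### A.2 Chaining at a high threshold

The next lemma combines generic chaining with two-point terms like those of the improved Bonferroni inequality (Hunter 1976; Worsley 1982).

**Lemma 1** *There is an absolute constant $L\ge1$ with the following property. Let $X$ be $c$-dominated, let $a\in B\subset A$, and suppose $\|b-a\|\le R$ on $B$. Let $t\ge1$, $\nu\ge0$ and $y=L(w(B)+tR^2+\nu R)$. If $y\le t/2$, then*

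$$\mathbb P\Big(\max_BX\ge t,\ X_a<t-y\Big)\le c\,\Psi(t)\,e^{2ty-\nu^2}. \tag{14}$$

*With no condition on $y$,*

$$\mathbb P\Big(\max_BX\ge t\Big)\le4c\,\Psi(t)\exp\{2L(tw(B)+t^2R^2)\}. \tag{15}$$

*Proof.* Suppose $y\le t/2$. Then $R^2\le1/2$, so all inner products in $B$ are non-negative. Take the sets in (12). For $m\ge1$ and distinct $e,f\in B_m$, consider the event

$$X_f\ge t-y,\qquad(e'f)X_f-X_e\ge\|e-f\|\,(4\cdot2^{m/2}+2\nu).$$

By (13) and (11), the union of these events has probability at most

$$c\,\Psi(t-y)\sum_{m\ge1}4^{2^m}e^{-8\cdot2^m-2\nu^2}\le c\,\Psi(t)e^{2ty-\nu^2}.$$

Outside the union, for $e,f\in B_m$, $d=\|e-f\|$ and $t-y\le z\le t$,

$$X_f\ge z\quad\Longrightarrow\quad X_e\ge z-td^2/2-d\,(4\cdot2^{m/2}+2\nu). \tag{16}$$

Fix $b\in B$ and put $\lambda_m=\operatorname{dist}(b,B_m)$. Let $m_0=0$, and let $m_{j+1}$ be the first $m$ with $\lambda_m\le\lambda_{m_j}/2$, stopping when the distance is zero. Let $b_j$ be a point of $B_{m_j}$ nearest to $b$. This chain runs from $a$ to $b$. Its link lengths $d_j=\|b_{j+1}-b_j\|$ satisfy

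$$d_j\le\tfrac32\lambda_{m_j}\le\min\big(\tfrac32\,2^{-j}R,\ 3\lambda_{m_{j+1}-1}\big).$$

By (12), the losses in (16) along the chain sum to at most $C(tR^2+w(B)+\nu R)$, which is at most $y$ if $L$ is large enough. So if $X_b\ge t$ we can apply (16) link by link, and obtain $X_a\ge t-y$. This proves (14).

For (15) take $\nu=0$. If $y\le t/2$, add $\mathbb P(X_a\ge t-y)$ to (14). If $y>t/2$, the right side of (15) is at least $4\Psi(t)e^{t^2}\ge1$. ∎

For the field (2) the lemma also applies to compact $B$, since finitely many points attain the maximum for all $2^n$ sign vectors.

### A.3 Proof of Theorem 1

It is enough to treat finite $S$. For countable $S$, apply the result to finite subsets at a level $t'<t$ and let $t'\uparrow t$. Put $q=\mathbb P(\max_AG\ge t)$. We may assume $q\le1/100$, and then $t\ge1$.

We cover $A$ by clusters and divide the exceedance probability of $X$ among them. These shares then serve as weights in a second moment bound for $G$.

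Fix $\mu=8(64L+1)$ and $\kappa=32\mu^2$. The odd integer $k\ge4\mu^2$ will be taken large in terms of absolute constants only. With $d=\|a-b\|$,

$$\min(kd^2/2,\,1)\le\mathbb E(G_a-G_b)^2=2\{1-(1-d^2/2)^k\}\le kd^2. \tag{17}$$

The left side is at least $d^2/4$. The median of $\max_AG$ is at most $t$, so its mean is at most $t+1$. Hence $w(A)\le4t$.

#### A.3.1 Clusters

Let $B(a,r)$ be the closed ball in $A$. Let $r(a)$ be the largest $r\ge0$ with $w(B(a,r))\ge\kappa tr^2$. Fixed points of this kind are familiar from least squares and universal coding (Chatterjee 2014; Mourtada 2023). We have $r(a)^2\le4/\kappa$, and

$$w(B(a,R))\le\kappa tR^2\quad\text{for }R\ge r(a),\text{ with equality at }R=r(a). \tag{18}$$

Choose centers $a_1,a_2,\dots$ in turn until $A$ is covered. The center $a_j$ maximizes $r(a)$ among the points outside $B_i^*=B(a_i,4r_i)$ for all $i<j$, where $r_i=r(a_i)$. Put $B_i=B(a_i,r_i)$ and $w_i=w(B_i)=\kappa tr_i^2$. Then $w(B_i^*)\le16w_i$, and for $i\ne j$,

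$$R_{ij}=\|a_i-a_j\|>4\max(r_i,r_j).$$

In particular $B_i$ and $B_j$ are at least $R_{ij}/2$ apart.

Let $J(R)=\max_i\#\{j:R_{ij}\le R\}$. If $B(a_i,R)$ contains a second center then $R\ge r_i$. By (18) and Sudakov's inequality, a maximal $R/2$-separated set of centers in this ball has at most $\exp(C\kappa^2t^2R^2)$ elements. So $J(R)\le\exp(C\kappa^2t^2R^2)J(R/2)$. Since $J(R)=1$ for small $R$, iteration gives

$$J(R)\le\exp(C\kappa^2t^2R^2). \tag{19}$$

Let $F_i$ be the event that $i$ is the first index with $\max_{B_i^*}X\ge t$, and let $\pi_i=\mathbb P(F_i)/c$. Then $\sum_i\pi_i\le1$, and we must show that $\sum_i\pi_i\le Cq$. By (15),

$$\pi_i\le4\Psi(t)e^{64Ltw_i}. \tag{20}$$

#### A.3.2 A Gaussian lower bound on one cluster

Let $M_i=\max_{B_i}G$. With $\xi$ an independent standard normal variable, define on $B_i$ the unit variance field

$$\tilde G_b=\mu(Z_b-Z_{a_i})+(1-\mu^2\|b-a_i\|^2)^{1/2}\,\xi.$$

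Since $\mu^2r_i^2\le1/8$, its increments have variance at most $2\mu^2d^2\le\min(kd^2/2,1)$. By (17) and Slepian's inequality, $M_i$ is stochastically larger than $\max\tilde G$.

The variable $U=\max_{b\in B_i}(Z_b-Z_{a_i})$ is non-negative with mean $w_i$. Its variance is at most $\max_b\|b-a_i\|^2$. This is at most $2\pi w_i^2$, because $w_i\ge\mathbb E(Z_b-Z_{a_i})_+$. The Paley–Zygmund inequality gives $\mathbb P(U\ge w_i/2)\ge1/30$. Therefore

$$\mathbb P(M_i\ge\tau)\ge\tfrac1{30}\Psi\big((\tau-\mu w_i/2)_+(1-\mu^2r_i^2)^{-1/2}\big).$$

Taking $\tau=t$ and using $q\le1/100$ shows that $\mu w_i<2t$. For $t\le\tau\le2t$, the argument of $\Psi$ is then at most $\tau-\mu w_i/2+2t\mu^2r_i^2\le\tau-\mu w_i/4$. By (10) and (11),

$$\mathbb P(M_i\ge\tau)\ge\tfrac1{30}\Psi(t)\exp\{\mu tw_i/8-3t(\tau-t)\}.$$

Discard the indices with $\pi_i=0$, and define the *slack* of cluster $i$ as

$$m_i=\max\{tw_i,\ \log(\Psi(t)/\pi_i)\}.$$

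By (20) and the choice of $\mu$, we have $\Psi(t)e^{\mu tw_i/8}\ge\pi_ie^{m_i}/4$.

Now group the clusters by slack. Let $\ell^*\ge1$ satisfy $2^{\ell^*-1}\le t<2^{\ell^*}$, and put

$$I_0=\{i:m_i\le t\},\qquad I_\ell=\{i:2^{\ell-1}t<m_i\le2^\ell t\}\ \ (0<\ell<\ell^*),\qquad I_{\ell^*}=\{i:m_i>2^{\ell^*-1}t\}.$$

Let $\tau_0=t$, and $\tau_\ell=t+2^{\ell-1}/3\le4t/3$ for $1\le\ell\le\ell^*$. We have shown that

$$\mathbb P(M_i\ge\tau_\ell)\ge\pi_i/120,\qquad i\in I_\ell. \tag{21}$$

#### A.3.3 Clusters with little slack are nearly orthogonal

We claim that there is an absolute constant $K\ge1$ with the following property. If $\ell<\ell^*$, $m=2^\ell t$, $a\in A$ and $\rho\ge K\sqrt m/t$, then

$$\sum_{j\in I_\ell:\ a'a_j\ge\rho}\pi_j\le e^{-\rho^2t^2/8}. \tag{22}$$

We may suppose $\rho\le1$, so that $m\le t^2/K^2$. For $j$ in the sum we have $tw_j\le m$, $tr_j\le\sqrt m$ and $\pi_j\ge\Psi(t)e^{-m}$.

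Apply Lemma 1 to $B_j^*$ with $\nu=K_1\sqrt m$. Then $ty\le K_2m$, where $K_2=L(32+4K_1)$. Choose $K_1$ so that $K_1^2\ge2K_2+3$, and put $K^2=32(2K_2+3)$. Then $y\le t/4$, and (14) and (13) give

$$\mathbb P\Big(\max_{B_j^*}X\ge t,\ X_{a_j}<t-y\Big)\le c\,\Psi(t)e^{-3m},$$

$$\mathbb P\big(X_{a_j}\ge t-y,\ X_a<\rho t/2\big)\le c\,\Psi(t)e^{2ty-\rho^2t^2/32}\le c\,\Psi(t)e^{-3m}.$$

Since $m\ge1$, these add to at most $c\pi_j/2$. Hence $\mathbb P(F_j,\ X_a\ge\rho t/2)\ge c\pi_j/2$. The events $F_j$ are disjoint, so the sum in (22) is at most $2\Psi(\rho t/2)\le e^{-\rho^2t^2/8}$.

#### A.3.4 The second moment

Fix $\ell$ with $I_\ell$ non-empty. Put $\tau=\tau_\ell$, $p_\ell=\sum_{i\in I_\ell}\pi_i$ and $f(x)=\min(1,e^{2\tau(x-\tau)})$.

The density of $M_i$ is $\phi(x)g(x)$, where $g(x)=\sum_{b\in B_i}\mathbb P(M_i\le x\mid G_b=x)$. Regression on $G_b$ shows that $g$ is non-decreasing, as observed by Ylvisaker (1968). So

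$$\mathbb E\big(f(M_i);\,M_i<\tau\big)\le g(\tau)\phi(\tau)/\tau\le2g(\tau)\Psi(\tau)\le2\,\mathbb P(M_i\ge\tau).$$

Define $\theta_i=\pi_i/\mathbb Ef(M_i)$ and $W=\sum_{i\in I_\ell}\theta_if(M_i)$. Using (21), we obtain

$$\theta_i\le120,\qquad\theta_i\Psi(\tau)\le\pi_i,\qquad\mathbb E\Big(W;\ \max_AG\ge\tau\Big)\ge p_\ell/3. \tag{23}$$

We now bound $\mathbb EW^2$. The diagonal terms contribute at most $120p_\ell$.

*Near pairs.* Suppose $i\ne j$ and $R_{ij}^2\le k^{-3/4}$. Put $v=\min(kR_{ij}^2,1)$, so that $v\ge k^{3/4}R_{ij}^2$. By (17), $\bar M=(M_i+M_j)/2$ is a maximum of Gaussian variables with variances at most $\sigma^2=1-v/32$. For large $k$,

$$0\le\mathbb E\bar M\le\sqrt k\,\kappa tR_{ij}^2\le\kappa k^{-1/4}tv\le\tau v/500.$$

Thus $z=(\tau-\mathbb E\bar M)/\sigma$ satisfies $z^2\ge\tau^2(1+v/50)$ and $2z\le4\tau\sigma$. Since $\log f$ is concave, $f(M_i)f(M_j)\le f(\bar M)^2$. By the inequalities of Borell and Kwapień, $\bar M$ is stochastically smaller than $\mathbb E\bar M+\sigma\xi_+$. Hence

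$$\mathbb Ef(M_i)f(M_j)\le\mathbb E\min\big(1,e^{2z(\xi_+-z)}\big)\le\Psi(z)+\frac{\phi(z)}z+e^{-2z^2}\le C\,\Psi(\tau)e^{-t^2v/100}.$$

By (23), the near pairs with first index $i$ contribute at most

$$C\pi_i\sum_j\exp(-k^{3/4}t^2R_{ij}^2/100).$$

Order the centers by distance from $a_i$. By (19), the $\nu$th term of this sum is at most $\nu^{-2}$ if $k$ is large. So the near pairs contribute at most $Cp_\ell$ in all.

*Far pairs.* Suppose $R_{ij}^2>k^{-3/4}$. Inner products between $B_i$ and $B_j$ are at most $1-k^{-3/4}/8$, and also at most

$$\zeta_{ij}=\min\{1,\ (a_i'a_j)_++r_i+r_j\}.$$

Since $k$ is odd, the covariances of $G$ between the two sets are at most $\delta\zeta_{ij}^4$, where $\delta=(1-k^{-3/4}/8)^{k-4}$. This tends to zero as $k\to\infty$, so we may require $648K^4\delta\le1/144$.

Multiply these cross-covariances by $\lambda\in[0,1]$, and let $H(\lambda)$ be the resulting value of $\mathbb Ef(M_i)f(M_j)$. Gaussian interpolation gives

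$$H'(\lambda)=\sum_{a\in B_i,\ b\in B_j}(a'b)^k\ \mathbb E_\lambda\big(\partial_af(M_i)\,\partial_bf(M_j)\big)\le4\tau^2\delta\zeta_{ij}^4H(\lambda).$$

The inequality holds because the partial derivatives are non-negative and $\sum_a\partial_af(M_i)\le2\tau f(M_i)$. Both properties survive mollification of each factor, which justifies the differentiation. It follows that

$$\theta_i\theta_j\,\mathbb Ef(M_i)f(M_j)\le\pi_i\pi_j\exp(8\delta t^2\zeta_{ij}^4).$$

If $\ell=\ell^*$, the exponent is at most $8\delta t^2\le4^\ell/144$.

If $\ell<\ell^*$, put $\rho_*=K\sqrt{2^\ell/t}$ and $\rho_j=a_i'a_j$, and note that $r_i,r_j\le\rho_*$. When $\rho_j\le\rho_*$, the exponent is at most $648K^4\delta\,4^\ell\le4^\ell/144$. When $\rho_j>\rho_*$, it is at most $648\delta t^2\rho_j^2\le t^2\rho_j^2/16$, and (22) gives

$$\sum_{j\in I_\ell:\ \rho_j>\rho_*}\pi_je^{t^2\rho_j^2/16}\le1+\int_1^\infty x^{-2}dx=2.$$

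*Conclusion.* In all cases $\mathbb EW^2\le Cp_\ell\exp(4^\ell/144)$. By (23) and the Cauchy–Schwarz inequality,

$$p_\ell\le C\exp(4^\ell/144)\ \mathbb P\Big(\max_AG\ge\tau_\ell\Big).$$

For $\ell=0$ the last probability is $q$. For $\ell\ge1$, Borell's inequality and (10) bound it by $q\exp(-(\tau_\ell-t)^2/2)=q\exp(-4^\ell/72)$. Summing over $\ell$ gives $\sum_i\pi_i\le Cq$. ∎

### A.4 Proof of Theorem 2: one small cube

From now on $X=\varepsilon'u$. The proof uses the double sum method (Piterbarg 1996) together with exponential tilting.

Write $\omega=e^{-\Delta}$, where $\Delta(x)=\sum_i\psi(x_i)$ and $\psi(x)=x^2/2-\log\cosh x$. The functions $\psi(x)$, $x(x-\tanh x)$ and $x^2\tanh^2x$ are each within constant factors of $\min(x^4,x^2)$. The second derivative of $\psi$ lies in $[0,1]$, so $(x-\tanh x)^2\le2\psi(x)$. Hence $\sqrt{2\Delta}$ and $\omega$ are both 1-Lipschitz on $\mathbb R^n$.

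**Lemma 2** *Fix $\gamma,\ell\ge1$. Let $Q$ be an axis-parallel cube of side at most $\ell/t$ in a cell of roughness at most $\gamma$. Then*

$$\limsup_{t\to\infty}\ \sup_{n,u,Q}\ \Big|\frac{\mathbb P(\max_QX\ge t)}{\Psi(t)}-\frac{t^D}{(2\pi)^{D/2}}\int_Q\omega(tu)\,dv\Big|\le C(D,\gamma)\,\ell^{D-1/2}.$$

*Proof.* Take any sequence of $(t,n,u,Q)$ with $t\to\infty$. It is enough to prove the bound along a subsequence. Write $Q=s_0+[0,\ell_t]^D/t$, and put

$$x=tu(s_0),\qquad V=\dot u(s_0),\qquad\xi=\varepsilon'x-t^2,\qquad\eta=V'\varepsilon.$$

Note that $V'x=0$. We may assume that $\ell_t\to\ell_\infty\le\ell$, $V'V\to\Lambda$ and $\Delta(x)\to\Delta_\infty\in[0,\infty]$. Define

$$H(\eta)=\max_{z\in[0,\ell_\infty]^D}(\eta'z-z'\Lambda z/2).$$

*Reduction to $(\xi,\eta)$.* Write $tu(s_0+z/t)=\beta(z)x+Vz+e(z)$, with $e(z)$ orthogonal to $x$. By Taylor's theorem, $e(0)=0$ and $e$ has Lipschitz constant $O(1/t)$. Also

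$$t^2(1-\beta(z))=\|tu(s_0+z/t)-x\|^2/2=\|Vz\|^2/2+O(1/t).$$

Hence

$$t\,\{X(s_0+z/t)-t\}=\beta(z)\xi+\eta'z-\|Vz\|^2/2+\varepsilon'e(z)+O(1/t). \tag{24}$$

The set $u(Q)$ has radius $O(1/t)$, and $w(u(Q))=O(1/t)$ by the Sudakov–Fernique inequality. So (14), with $\nu$ large, together with (5) and (10), gives

$$\lim_{K\to\infty}\limsup\ \mathbb P\Big(\max_QX\ge t,\ |\xi|>K\Big)\Big/\Psi(t)=0.$$

For any unit vector $a$ orthogonal to $x$ and $t>K$, (13) gives

$$\mathbb P(\xi\ge-K,\ \varepsilon'a\ge y)\le c_0e^{2K}\Psi(t)e^{-y^2/2}. \tag{25}$$

This allows us to discard the event $\|\eta\|>K'$ for large $K'$.

Next apply (25), with $y=j\sqrt t$, to the increments of $\pm\varepsilon'e(z)$ between the $(j-1)$th and $j$th dyadic grids of the cube. There are $O(2^{jD})$ of these, with coefficient vectors of norm $O(2^{-j}/t)$. So on $\{\xi\ge-K\}$ we have $\max_z|\varepsilon'e(z)|=O(t^{-1/2})$, outside an event of probability $o(\Psi(t))$.

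Fix $\delta>0$. By (24), apart from these exceptions, the event $\{\max_QX\ge t\}$ lies between the two events $\{(\xi,\eta)\in F_\pm\}$, where

$$F_\pm=\{(y,\eta):\ |y|\le K,\ \|\eta\|\le K',\ y+H(\eta)\ge\pm\delta\}.$$

*Tilting.* Let $\tilde{\mathbb P}$ have density proportional to $e^{\varepsilon'x}$. Under it the signs are independent with means $\tanh x_i$, and

$$\frac{\mathbb P((\xi,\eta)\in F_\pm)}{\Psi(t)}=(1+o(1))\sqrt{2\pi}\,t\,e^{-\Delta(x)}\ \tilde{\mathbb E}\big(e^{-\xi};\,(\xi,\eta)\in F_\pm\big). \tag{26}$$

This tends to zero along terms with $\Delta(x)>2\log t$. So suppose $\Delta(x)\le2\log t$. The characteristic function $\chi(\theta,\lambda)=\tilde{\mathbb E}e^{i\theta\xi+i\lambda'\eta}$ satisfies

$$|\chi(\theta,\lambda)|^2=\prod_j\big\{1-\operatorname{sech}^2(x_j)\sin^2(\theta x_j+(V\lambda)_j)\big\}.$$

Fix $\lambda$ and $\theta_0\ge1$. Keep only the indices with $|x_j|\le1/(2\theta_0)$ and $|(V\lambda)_j|\le1$. Over these indices $\sum x_j^2=t^2-O(\log t)$, and for $|\theta|\le\theta_0$ the argument of the sine is less than $\pi/2$ in absolute value. So for large $t$,

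$$|\chi(\theta,\lambda)|\le C_\lambda e^{-c_1\theta^2t^2},\qquad|\theta|\le\theta_0, \tag{27}$$

where $c_1>0$ is absolute.

We now use a standard device for local limit theorems (Breiman 1968, Chapter 10). The function $g(y)=(\sin^2y+\sin^2\pi y)/y^2$ is strictly positive. It equals $\int\hat g(\theta)e^{i\theta y}d\theta$, with $\hat g$ continuous and compactly supported. The measure

$$m_t(dy,d\eta)=\sqrt{2\pi}\,t\,g(y)\,\tilde{\mathbb P}(\xi\in dy,\ \eta\in d\eta)$$

has Fourier transform at $(\alpha,\lambda)$ equal to

$$\sqrt{2\pi}\int\hat g(\theta/t-\alpha)\,\chi(\theta/t,\lambda)\,d\theta. \tag{28}$$

By (27) its mass is bounded. So (26) tends to zero whenever $\Delta_\infty=\infty$. In that case $\omega(tu)\to0$ uniformly on $Q$, because $\sqrt{2\Delta}$ is Lipschitz, and the lemma holds.

*The case $\Delta_\infty<\infty$.* Now the $x_i$ are bounded. Using $V'x=0$ and the bounds on $\psi$, we find that under $\tilde{\mathbb P}$:

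* $\xi/t$ has mean $O(1/t)$ and variance $1-O(1/t^2)$;
* $\eta$ has bounded mean and variance;
* the covariance of $\xi/t$ and $\eta$ is $-V'(x_i\tanh^2x_i)_i/t=O(1/t)$.

Only $O(t)$ rows of $V$ have norm above $t^{-1/2}$. These coordinates contribute $O(1/t)$ to the variance of $\xi/t$. The other coordinates are independent of them, and their contributions to $(\xi/t,\eta)$ are uniformly small, so Lindeberg's theorem applies to those. Along a subsequence, $(\xi/t,\eta)$ therefore converges in law to $(\xi_\infty,\eta_\infty)$, where $\xi_\infty$ is standard normal and independent of $\eta_\infty$. The vector $\eta_\infty$ need not be Gaussian.

By (27) and dominated convergence, (28) tends to $2\pi\hat g(-\alpha)\,\mathbb Ee^{i\lambda'\eta_\infty}$. So $m_t$ converges weakly to the product of $g(y)dy$ and the law of $\eta_\infty$. Use this in (26), for the compact set $F_-$ and the interior of $F_+$. Letting $K'\to\infty$, $K\to\infty$ and $\delta\to0$ gives

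$$\mathbb P\Big(\max_QX\ge t\Big)\Big/\Psi(t)\to e^{-\Delta_\infty}\,\mathbb Ee^{H(\eta_\infty)}. \tag{29}$$

*Evaluating the limit.* For every $z\in\mathbb R^D$ we have the identity

$$\omega(x)\,\tilde{\mathbb E}\exp(\eta'z-\|Vz\|^2/2)=\omega(x+Vz)\le1.$$

The same identity at $2z$ gives uniform integrability, so

$$e^{-\Delta_\infty}\,\mathbb E\exp(\eta_\infty'z-z'\Lambda z/2)=\lim\omega(x+Vz)\le1. \tag{30}$$

Taking $z$ in the kernel of $\Lambda$ shows that $\eta_\infty=\Lambda^{1/2}\zeta$ for some $\zeta$ in the range of $\Lambda$. Put $f(y)=\exp(\zeta'y-\|y\|^2/2)$ and $P=\Lambda^{1/2}[0,\ell_\infty]^D$. Then $e^{H(\eta_\infty)}=\max_Pf$, and $e^{-\Delta_\infty}\mathbb Ef(y)\le1$ for all $y\in\mathbb R^D$.

Let $y^*$ maximize $f$ on the convex set $P$. For $y\in P$ and all $r\in\mathbb R^D$,

$$f(y)\le f(y^*)e^{-\|y-y^*\|^2/2},\qquad f(y^*+r)+f(y^*-r)\ge2f(y^*)e^{-\|r\|^2/2}.$$

With $P^+$ the tube of radius $\sqrt\ell$ about $P$, integration gives

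$$(2\pi)^{-D/2}\int_Pf\ \le\ \max_Pf\ \le\ \frac{(2\pi)^{-D/2}}{\mathbb P(\chi^2_D\le\ell)}\int_{P^+}f. \tag{31}$$

Here $|P|=O(\ell^D)$, $|P^+\setminus P|=O(\ell^{D-1/2})$ by Steiner's formula, and $1/\mathbb P(\chi^2_D\le\ell)=1+O(1/\ell)$. The constants depend only on $D$ and $\gamma$.

Finally, $\omega(x+Vz)=\omega(tu(s_0+z/t))+O(1/t)$ on the cube, so (30) gives

$$e^{-\Delta_\infty}\,\mathbb E\int_Pf=\lim\ t^D\int_Q\omega(tu)\,dv.$$

Taking expectations in (31) and using (29) proves the lemma. ∎

### A.5 Proof of Theorem 2: adding the cubes

*Part (a).* By Bonferroni's inequality it is enough to treat one cell. Let $e(t,\gamma)$ be the supremum of

$$\Big(p(t)/\rho_D(t)-\int\omega(tu)\,dv\Big)_+$$

over all $n$ and all cells of roughness at most $\gamma$.

Divide the cell into $\lceil t/\ell\rceil^D$ equal cubes and apply Lemma 2. Since $\int dv\le\gamma^D$, we obtain $\limsup_te(t,\gamma)\le C(D,\gamma)\ell^{-1/2}$ for every $\ell$. So $e(t,\gamma)\to0$ for each fixed $\gamma$.

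Now divide it instead into $\lceil\gamma t\rceil^D$ equal cubes. The image of each has radius and $w$ at most $D/t$, so (15) gives $e(t,\gamma)\le C(D)\gamma^D$ for all $t\ge2\sqrt D$. These two bounds show that

$$\delta_D(t)=\sup_{t'\ge t}\ \sup_{\gamma\ge1}\ e(t',\gamma)/\gamma^{D+1}$$

is finite and tends to zero. This proves (8).

*Part (b).* Only the lower bound remains. Constants now depend on $D$ and $\gamma$. Consider two cubes of the grid $\mathbb Z^D/t$, with corners $s_1$ and $s_2$, and put $d=\|u(s_1)-u(s_2)\|$. Apply (14) to each with $\nu=td$. Then $y\le\bar y=C(1+td)/t$, and $\bar y\le t/2$ for large $t$.

Outside the two exceptional events in (14), exceedances in both cubes imply $X(s_1)+X(s_2)\ge2(t-\bar y)$. This sum has variance $4-d^2$. By (5), (10) and (11), the probability of exceedances in both cubes is at most

$$3c_0\Psi(t)e^{2t\bar y-t^2d^2/32}\le C\,\Psi(t)\exp\{-t^2\|s_1-s_2\|^2/(64\gamma^2)\}. \tag{32}$$

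Let $\ell$ be a perfect square. Pack the cell with grid-aligned cubes of side $\ell/t$, separated by gaps of width $\sqrt\ell/t$. They miss a volume $O(\ell^{-1/2}+\ell/t)$. By Lemma 2, their exceedance probabilities sum to

$$\rho_D(t)\Big(\int_S\omega(tu)\,dv+O(\ell^{-1/2})+o(1)\Big).$$

By (32), the probabilities of their pairwise intersections sum to at most

$$Ct^D\Psi(t)\sum_{z\in\mathbb Z^D:\ \|z\|\ge\sqrt\ell}e^{-\|z\|^2/(64\gamma^2)}.$$

Apply the second Bonferroni inequality, let $t\to\infty$, and then let $\ell\to\infty$. ∎
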